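# AN INTERIOR MAXIMUM ARGUMENT FOR THE MAXIMAL CORRELATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chu showed that, at a global maximizer of a real quadratic form over a product of unit spheres, each multivariate eigenvalue is at least the largest eigenvalue of the corresponding diagonal block. This paper gives a simpler proof of that theorem in its full generality. Once the multiplier of a block is raised, the Lagrangian of that block attains its maximum over the unit ball at an interior point, and the ordinary second derivative test gives the bound. No eigenvector, competing feasible point, or distinction of cases is needed. Two supplements follow. One is an explicit ascent step from any feasible point that violates the bound. The other is a convergence analysis of the Gauss-Seidel iteration for positive definite diagonal blocks, in which convergence of the iterates rests on the Łojasiewicz inequality.

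*Key words and phrases.* Canonical correlation, multivariate eigenvalue problem, global maximizer, trust-region subproblem, Gauss-Seidel method.

## 1. Introduction

The maximal correlation problem (MCP), which goes back to Hotelling [8] and Horst [7], asks for linear combinations of several sets of variables that agree as closely as possible. The usual iterative methods can stop at points that are not globally optimal. It is therefore useful to have inexpensive conditions that every global maximizer must satisfy.

To fix the notation, let $n=n_1+\cdots+n_m$ with every $n_i\ge 1$. Divide a symmetric matrix $A\in\mathbb{R}^{n\times n}$ into blocks $A_{ij}\in\mathbb{R}^{n_i\times n_j}$, and a vector $\mathbf{x}\in\mathbb{R}^n$ into blocks $\mathbf{x}_i\in\mathbb{R}^{n_i}$. All norms are Euclidean, and $\sigma_1(\cdot)$ denotes the largest eigenvalue. The MCP is

$$
\begin{cases}
\text{Maximize} & r(\mathbf{x}):=\mathbf{x}^\top A\mathbf{x}\\
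\text{subject to} & \mathbf{x}\in\mathcal{M}:=\{\mathbf{x}\mid \|\mathbf{x}_i\|=1,\ i=1,\ldots,m\}.
\end{cases}
\tag{1.1}
$$

Its Lagrange equations form the multivariate eigenvalue problem (MEP)

$$
A\mathbf{x}=\Lambda\mathbf{x},\qquad \mathbf{x}\in\mathcal{M},\qquad
\Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\ldots,\lambda_mI^{[n_m]}\},
\tag{1.2}
$$

and the scalars $\lambda_i$ are called multivariate eigenvalues.

Chu and Watterson [2] studied the algebraic theory of (1.2) and the convergence of Horst's method. Hanafi and Ten Berge [5] showed that negative semi-definiteness of $A-\Lambda$ at a solution of (1.2) is sufficient for global optimality, but not necessary in general. The main theorem of Zhang and Chu [17, Theorem 3.2] supplies a necessary condition for every symmetric $A$: at a global maximizer,

$$
\lambda_i\ge\sigma_1(A_{ii}),\qquad i=1,\ldots,m.
\tag{1.3}
$$

Their proof prepares a projected Hessian condition and a perturbation identity. It then uses one or the other, according to whether a leading eigenvector of $A_{ii}$ is orthogonal to $\mathbf{x}_i$.

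Shorter proofs are available, because freezing all blocks but one leaves a trust-region subproblem on a sphere. In that setting, (1.3) is the semi-definiteness condition of Gay [4], Sorensen [13], and Moré and Sorensen [11]. The two simplest routes known to us are the following.

- The classical route [12, Chapter 4] uses stationarity and the constraint to express differences of objective values as a quadratic form in the chords of the sphere. Every non-tangent direction is realized by a chord. The tangent directions are then recovered by continuity.
- The convex route, due to Flippo and Jansen [3], shifts the matrix by its extreme eigenvalue, proves equivalence with a convex problem on the ball, and deduces the optimality conditions from that problem. The equivalence can be shown by moving to the sphere along an extreme eigenvector, as in [6, Section 2.1].

Our contribution is a proof that needs neither the chord identity nor an equivalent convex problem. It is closest to the second route, with which it shares a shift and the passage to the ball. The difference is that we shift by any number above the multiplier, rather than by the eigenvalue. This forces the maximum into the interior, where the constraint plays no role. Subtracting a multiple of $\|\mathbf{u}\|^2$ to control the location of a maximum is a familiar device from proofs of maximum principles. We have not seen it used to prove (1.3).

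Section 2 contains the complete proof. The next two sections concern the algorithmic results of [17] and are not needed for it: Section 3 treats the starting point strategy, and Section 4 treats the Gauss-Seidel iteration.

## 2. Bounds on multivariate eigenvalues at a global maximizer

The following is [17, Theorem 3.2]. No definiteness is assumed, and blocks of size one are allowed.

**Theorem 2.1.** *Let $A$ be symmetric, and let $(\Lambda^*,\mathbf{x}^*)$ solve the MEP with $\mathbf{x}^*$ a global maximizer of (1.1). Then $\lambda_i^*\ge\sigma_1(A_{ii})$ for $i=1,\ldots,m$.*

*Proof.* Fix $i$ and any $\mu>\lambda_i^*$. With $\mathbf{b}:=\sum_{j\ne i}A_{ij}\mathbf{x}_j^*$, put

$$
g(\mathbf{u}):=\mathbf{u}^\top(A_{ii}-\mu I)\mathbf{u}+2\mathbf{b}^\top\mathbf{u},\qquad \mathbf{u}\in\mathbb{R}^{n_i}.
\tag{2.1}
$$

On the unit sphere, $g(\mathbf{u})$ differs by a constant from $r(\mathbf{x}_1^*,\ldots,\mathbf{x}_{i-1}^*,\mathbf{u},\mathbf{x}_{i+1}^*,\ldots,\mathbf{x}_m^*)$, so its largest value there is $g(\mathbf{x}_i^*)$. But

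$$
\frac{d}{dt}\,g(t\mathbf{x}_i^*)\Big|_{t=1}
=2\,\mathbf{x}_i^{*\top}(A_{ii}\mathbf{x}_i^*+\mathbf{b})-2\mu
=2(\lambda_i^*-\mu)<0,
$$

so $g$ takes larger values just inside the sphere. Its maximum over the closed unit ball is therefore attained at an interior point, where its Hessian $2(A_{ii}-\mu I)$ must be negative semi-definite. Thus $\sigma_1(A_{ii})\le\mu$ for every $\mu>\lambda_i^*$, which is the assertion. □

At an interior maximum all directions are available at once. This is why the tangent directions, which need separate treatment in [17] and in the classical proof, cause no difficulty here. When $n_i=1$, the ball is $[-1,1]$ and the proof is unchanged.

The proof uses only that $\mathbf{x}^*$ cannot be improved by changing its $i$th block. From the MEP it takes only the scalar relation $\lambda_i^*=\mathbf{x}_i^{*\top}(A\mathbf{x}^*)_i$. Even the quadratic nature of $r$, on which both earlier routes depend, serves only to make the Hessian constant. Without it, the same argument gives a statement of mean value type.

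**Theorem 2.2.** *Let $f$ be twice continuously differentiable on a neighborhood of the closed unit ball $\mathcal{B}\subset\mathbb{R}^d$, and let $\mathbf{z}$ maximize $f$ over the unit sphere. Then some $\boldsymbol{\xi}\in\mathcal{B}$ satisfies*

$$
\sigma_1\big(\nabla^2f(\boldsymbol{\xi})\big)\le\mathbf{z}^\top\nabla f(\mathbf{z}).
$$

*Proof.* Let $\boldsymbol{\xi}$ minimize the continuous function $\sigma_1(\nabla^2f)$ over $\mathcal{B}$, and take any $\nu>\mathbf{z}^\top\nabla f(\mathbf{z})$. On the sphere, $f(\mathbf{u})-\frac{\nu}{2}\|\mathbf{u}\|^2$ is largest at $\mathbf{z}$, where its outward derivative is negative. Its maximum over $\mathcal{B}$ is thus attained at an interior point $\mathbf{p}$. Hence $\sigma_1(\nabla^2f(\boldsymbol{\xi}))\le\sigma_1(\nabla^2f(\mathbf{p}))\le\nu$ for every such $\nu$. □

## 3. Starting point strategy

The proof in [17] has a practical by-product: from a solution of the MEP that violates (1.3), it produces a better starting point. Escapes of this kind are also known for the trust-region subproblem [10]. Since the proof of Theorem 2.1 constructs no such point, we supply one here, using the eigenvector move from the convex route [3, 6]. A single formula covers both cases of [17, Section 4], and the given point need not solve the MEP.

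For $\mathbf{x}\in\mathcal{M}$ and an index $i$, write

$$
\mathbf{b}:=\sum_{j\ne i}A_{ij}\mathbf{x}_j,\qquad
\eta:=\sigma_1(A_{ii})-\mathbf{x}_i^\top(A\mathbf{x})_i,\qquad
a:=\sigma_1(A_{ii})-\mathbf{x}_i^\top A_{ii}\mathbf{x}_i\ge0.
$$

At a solution of the MEP, $\eta>0$ means exactly that (1.3) fails in block $i$. Let $\mathbf{w}$ be a unit eigenvector of $A_{ii}$ for $\sigma_1(A_{ii})$, with its sign chosen so that $\mathbf{b}^\top\mathbf{w}\ge0$.

**Theorem 3.1.** *Let $A$ be symmetric, $\mathbf{x}\in\mathcal{M}$, and $\eta>0$. Put $t:=a/(a+\eta)$, and choose $s\ge0$ with $\|t\mathbf{x}_i+s\mathbf{w}\|=1$. Replacing $\mathbf{x}_i$ by $t\mathbf{x}_i+s\mathbf{w}$ gives a point $\widehat{\mathbf{x}}\in\mathcal{M}$ with*

$$
r(\widehat{\mathbf{x}})-r(\mathbf{x})\ge\frac{\eta^2}{a+\eta}.
$$

*Proof.* Such an $s$ exists because $0\le t<1$. Define $g$ by (2.1), now with $\mu=\sigma_1(A_{ii})$. Since $(A_{ii}-\mu I)\mathbf{w}=\mathbf{0}$ and $\mathbf{b}^\top\mathbf{x}_i=a-\eta$,

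$$
r(\widehat{\mathbf{x}})-r(\mathbf{x})
=g(t\mathbf{x}_i+s\mathbf{w})-g(\mathbf{x}_i)
=(1-t)\big(2\eta-a(1-t)\big)+2s\,\mathbf{b}^\top\mathbf{w}.
$$

Here $1-t=\eta/(a+\eta)$, $a(1-t)\le\eta$, and the last term is nonnegative. □

## 4. Convergence analysis

The second topic of [17] is the Gauss-Seidel iteration proposed in [2]. Starting from $\mathbf{x}^{(0)}\in\mathcal{M}$, sweep $k$ computes, for $i=1,\ldots,m$,

$$
\mathbf{y}_i^{(k)}:=\sum_{j<i}A_{ij}\mathbf{x}_j^{(k+1)}+\sum_{j\ge i}A_{ij}\mathbf{x}_j^{(k)},\qquad
\lambda_i^{(k)}:=\|\mathbf{y}_i^{(k)}\|,\qquad
\mathbf{x}_i^{(k+1)}:=\frac{\mathbf{y}_i^{(k)}}{\lambda_i^{(k)}}.
\tag{4.1}
$$

If $\mathbf{y}_i^{(k)}=\mathbf{0}$, we leave the block unchanged, so that $\mathbf{y}_i^{(k)}=\lambda_i^{(k)}\mathbf{x}_i^{(k+1)}$ always holds. Form $\Lambda^{(k)}$ from the $\lambda_i^{(k)}$ as in (1.2), and write

$$
\mathbf{s}^{(k)}:=\mathbf{x}^{(k+1)}-\mathbf{x}^{(k)},\qquad
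\boldsymbol{\delta}^{(k)}:=(A-\Lambda^{(k)})\mathbf{x}^{(k)}.
$$

The next statement is [17, Theorem 5.1 and Corollary 5.2]. Its proof becomes short when the blocks are examined one at a time, as is customary for methods of this type; compare [14].

**Theorem 4.1.** *Let $A$ be symmetric with positive definite diagonal blocks, and let $\mathbf{x}^{(0)}\in\mathcal{M}$. Then $\{r(\mathbf{x}^{(k)})\}$ is nondecreasing and convergent, and $\boldsymbol{\delta}^{(k)}\to\mathbf{0}$.*

*Proof.* Drop the superscript $(k)$ on $\mathbf{s}$, $\mathbf{y}$ and $\lambda$. Because the old and new blocks are unit vectors, $2\mathbf{s}_i^\top\mathbf{x}_i^{(k+1)}=\|\mathbf{s}_i\|^2$. Updating block $i$ therefore changes $r$ by

$$
2\mathbf{s}_i^\top\mathbf{y}_i+\mathbf{s}_i^\top A_{ii}\mathbf{s}_i
=\lambda_i\|\mathbf{s}_i\|^2+\mathbf{s}_i^\top A_{ii}\mathbf{s}_i.
$$

The $i$th block of $\boldsymbol{\delta}^{(k)}$ is $\lambda_i\mathbf{s}_i-\sum_{j<i}A_{ij}\mathbf{s}_j$. The $\lambda_i$ are nonnegative and bounded uniformly in $k$, so there are constants $\kappa,C>0$ such that

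$$
r(\mathbf{x}^{(k+1)})-r(\mathbf{x}^{(k)})\ge\kappa\|\mathbf{s}^{(k)}\|^2,
\qquad
\|\boldsymbol{\delta}^{(k)}\|\le C\|\mathbf{s}^{(k)}\|.
\tag{4.2}
$$

Since $r$ is bounded on $\mathcal{M}$, the conclusions follow. □

Convergence of the iterates themselves is stated in [17, Corollary 5.3 and Theorem 5.4] under the further assumption that $A$ has distinct eigenvalues. The argument there relies on the claim, quoted from [2], that the MEP then has finitely many solutions. Distinct eigenvalues do not guarantee this.

**Example 1.** Take block sizes $2,1,1$ and

$$
A=\begin{pmatrix}2&0&1&-1\\0&2&0&0\\1&0&3&0\\-1&0&0&3\end{pmatrix},
$$

whose eigenvalues are $1,2,3,4$. For every $\phi$, the vector $(\cos\phi,\sin\phi,1,1)^\top$ solves the MEP with multivariate eigenvalues $2$, $3+\cos\phi$, and $3-\cos\phi$.

The convergence statement is nevertheless true, even with repeated eigenvalues. We derive it from the Łojasiewicz gradient inequality [9]: if $L$ is a real polynomial on $\mathbb{R}^N$ and $\overline{\mathbf{z}}\in\mathbb{R}^N$, then there are $\theta\in(0,\frac12]$ and $c>0$ such that

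$$
|L(\mathbf{z})-L(\overline{\mathbf{z}})|^{1-\theta}\le c\,\|\nabla L(\mathbf{z})\|
\tag{4.3}
$$

throughout an open neighborhood of $\overline{\mathbf{z}}$. The method is standard [1] and has been applied to related iterations in [15, 16]. Since (4.3) is a deep result, the next proof is offered as a repair, with no claim of simplification.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $(\Lambda^{(k)},\mathbf{x}^{(k)})$ converges to a solution of the MEP.*

*Proof.* Let $\overline r:=\lim r(\mathbf{x}^{(k)})$ and $e_k:=\overline r-r(\mathbf{x}^{(k)})$. We claim that $\sum_k\|\mathbf{s}^{(k)}\|<\infty$. If some $e_k$ vanishes, all later steps are zero by (4.2). So assume that every $e_k$ is positive.

Consider the polynomial

$$
L(\mathbf{x},\lambda_1,\ldots,\lambda_m):=r(\mathbf{x})-\sum_{i=1}^m\lambda_i(\|\mathbf{x}_i\|^2-1).
$$

The bounded sequence $\mathbf{z}^{(k)}:=(\mathbf{x}^{(k)},\lambda_1^{(k)},\ldots,\lambda_m^{(k)})$ satisfies $L(\mathbf{z}^{(k)})=r(\mathbf{x}^{(k)})$ and $\nabla L(\mathbf{z}^{(k)})=(2\boldsymbol{\delta}^{(k)},\mathbf{0})$. Its cluster points form a compact set on which $L=\overline r$. Cover this set by finitely many neighborhoods from (4.3), and take the smallest $\theta$ and the largest $c$. For all large $k$, the point $\mathbf{z}^{(k)}$ lies in their union and $e_k\le1$, so that

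$$
0<e_k^{1-\theta}\le2cC\|\mathbf{s}^{(k)}\|.
$$

Concavity of $e\mapsto e^\theta$ and (4.2) now give

$$
e_k^\theta-e_{k+1}^\theta\ge\theta e_k^{\theta-1}(e_k-e_{k+1})\ge\frac{\theta\kappa}{2cC}\|\mathbf{s}^{(k)}\|.
$$

Summing proves the claim. Hence $\mathbf{x}^{(k)}$ converges, and so does $\Lambda^{(k)}$ by (4.1). The limit solves the MEP because $\boldsymbol{\delta}^{(k)}\to\mathbf{0}$. □

## 5. Conclusions

The bound of Zhang and Chu follows from one radial derivative and the second derivative test at an interior maximum. The argument covers all symmetric matrices and all block sizes at once, and it extends in mean value form to twice continuously differentiable functions on a ball.

On the algorithmic side, a feasible point that violates the bound can be improved by one explicit step with a guaranteed gain. When the diagonal blocks are positive definite, monotonicity of the Gauss-Seidel iteration reduces to a one-block identity. The Łojasiewicz inequality then gives convergence of the iterates without any assumption that the eigenvalues of $A$ are distinct.
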